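# Hierarchical Reinforcement Learning: How Much Must Options Communicate to Approximate Discounted TSP?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward decomposition trains one option for each of $n$ collectible rewards and then combines the options. With deterministic, undirected dynamics, a planner that reads all $n^2$ option values obtains a constant fraction of the optimal return, while a local policy can guarantee only an $O(1/\sqrt n)$ fraction. We determine what is possible when the learners of the options first exchange short messages. Suppose that each learner broadcasts $B$ bits in each of $r$ rounds. For every fixed $r$, and every $B$ between a polylogarithm and a small power of $n$, the best achievable fraction is

$$\Theta\left(\frac1{\log n}\left(\frac{\log B}{\log n}\right)^{1/r}\right).$$

If all rewards are about equally far from the start, the answer is $\Theta((\log B/\log n)^{1/r})$. Our policies run in polynomial time. The matching impossibility results allow unlimited computation and further local observations during the tour.

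## 1. Introduction

When a job is divided among specialists, each of them learns things that the others do not know. They rarely hand over all of this knowledge before acting. They hold a few short meetings, and the quality of the joint plan depends on what can be said in them.

Hierarchical Reinforcement Learning (RL) divides a job in a similar way. Options solve subtasks, and a policy over options decides which one to run (Sutton et al., 1999). In reward decomposition, each option is trained on one component of the reward, possibly on its own machine (van Seijen et al., 2017). The approach is useful only if the options can be combined without assembling the whole problem in one place.

Zahavy et al. (2018; 2020) studied this question for collectible rewards in deterministic MDPs, where it becomes the Reward Discounted Traveling Salesman Problem (RD-TSP). They considered *local policies*, which see the option values only at the states they visit. They gave a local policy with return $\tilde\Omega(\mathrm{OPT}/n^{2/3})$, and proved that none can guarantee more than $O(\mathrm{OPT}/\sqrt n)$. At the other extreme, a planner with the full table of values obtains $\Omega(\mathrm{OPT})$ (Blum et al., 2007).

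This leaves open how much of the table is needed. The learner of an option already holds one row of it, namely its own value function. We let each learner broadcast a few short messages before the agent moves, and ask for the best possible guarantee.

**Our results:** For every fixed number of rounds we find this guarantee up to a constant factor. Call an instance *flat* if the option values at the start are within a factor of two of each other. The hard instances of Zahavy et al. are flat. With $L=\log n/\log B$, the guaranteed fractions of OPT are as follows.

| Communication per option | All instances | Flat instances |
|---|---|---|
| None (Zahavy et al.) | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| $r$ rounds of $B$ bits (this work) | $\Theta(L^{-1/r}/\log n)$ | $\Theta(L^{-1/r})$ |
| The entire row (Blum et al.) | $\Theta(1)$ | $\Theta(1)$ |

Thus one polylogarithmic message per option removes the polynomial loss of local policies, and every further round gives an asymptotic improvement. On general instances, a factor of $\log n$ survives any constant number of rounds, even with messages of length $n^{\Omega(1)}$. On flat instances, $O(\log\log n)$ rounds of polylogarithmic messages reduce the loss to $O((\log\log n)^2)$, and a constant loss requires $\Omega(\log\log n/\log\log\log n)$ such rounds.

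## 2. Problem formulation

Logarithms are in base 2, and $n$ is sufficiently large. We measure time in units of $\log_{1/\gamma}2$, so that a reward collected at time $t$ is worth $2^{-t}$.

**Definition 1 (RD-TSP).** An instance is a metric $d$ on a start state $s_0$ and $n$ rewards. A tour starts at $s_0$ and visits the rewards in some order. Its value is $\sum_v2^{-t_v}$, where $t_v$ is the distance traveled until $v$ is collected. OPT is the largest value of a tour. The instance is *flat* if the distances $d(s_0,v)$ differ by at most 1.

The optimal option for reward $v$ has value function $V_v(s)=2^{-d(s,v)}$. Its learner therefore knows the row $d(v,\cdot)$.

**Definition 2 (Communicating policy).** An $(r,B)$-policy has two parts.

1. **Protocol.** In each of $r$ rounds, all learners simultaneously broadcast $B$ bits. The message of learner $v$ may depend on its row, the start values $\{V_u(s_0)\}_u$, the earlier rounds, and shared randomness.
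2. **Local policy.** The agent reads the transcript and the shared randomness, and then selects options one at a time. It observes all option values at $s_0$ and at every reward it visits, and it remembers them.

The case $r=0$ gives the local policies of Zahavy et al. Let $\mathcal R(n,r,B)$ be the supremum, over $(r,B)$-policies, of the worst-case ratio $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$. Define $\mathcal R_{\rm flat}$ in the same way for flat instances. Throughout,

$$\alpha=\left(\frac{2\log n}{\log B}\right)^{1/r}.$$

**Theorem 1 (Rounds, Bits and Return).** *For every fixed $r\ge1$ there is $c_r>0$ such that, for $\log^{12}n\le B\le n^{c_r}$,*

$$\mathcal R(n,r,B)=\Theta_r\left(\frac1{\alpha\log n}\right).$$

*Moreover, for all $1\le r\le\log n$ and $\log^{12}n\le B\le n$, with absolute constants,*

$$\Omega\left(\frac1{r^2\alpha}\right)\le\mathcal R_{\rm flat}(n,r,B)\le O\left(\frac{r^2}{\alpha}\right).$$

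Theorem 1 follows from Theorems 3, 4 and 5 below. Besides standard probability and information inequalities, we use three published results.

* **Spanning forests** (Ahn et al., 2012). Suppose that each vertex of an $n$-vertex graph knows its incident edges. With shared randomness, one message of $O(\log^4n)$ bits per vertex suffices to recover a spanning forest in polynomial time, with probability at least $1-1/n$.
* **$k$-MST** (Garg, 2005). Given a graph with nonnegative edge lengths, a root and an integer $k$, one can find in polynomial time a tree containing the root and at least $k$ vertices whose length is at most twice the minimum.
* **Planning** (Blum et al., 2007). RD-TSP on a known undirected graph has a polynomial-time constant-factor approximation.

## 3. Communicating policies

In Sections 3.1 and 3.3, assume $1\le r\le\log n$ and $\log^{12}n\le B\le n$. For distinct rewards, the learners use the rounded distance

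$$\bar d(u,v)=\min\{2,\ (\lfloor n\,d(u,v)\rfloor+1)/n\}.$$

This is a metric whose values take $O(\log n)$ bits, and $d(u,v)\le\bar d(u,v)$ whenever $\bar d(u,v)<2$. Write $\mathrm{Ball}(u,\rho)=\{v:\bar d(u,v)\le\rho\}$.

### 3.1 Harmonic Sampling (HS) performance

The first round estimates distances within a factor $O(\alpha)$, except at $r-1$ scales around each reward. Set

$$\kappa=\sqrt B,\qquad \beta=250\alpha,\qquad \Lambda=c_0\log n,\qquad \sigma_j=\kappa^{\alpha^j}\quad(0\le j\le r),$$

where $c_0$ is a large constant. Then $\sigma_r=n$. For $1\le j<r$, let $R_j(u)$ be the least $\rho$ with $|\mathrm{Ball}(u,\rho)|>\sigma_j$. Put $R_0=0$ and $R_r=\infty$. These radii are nondecreasing in $j$, and for $j<r$ they satisfy $|R_j(u)-R_j(v)|\le\bar d(u,v)$.

> **Algorithm 1: Harmonic Sampling**
>
> **Shared randomness:** for every power of two $b\le n$, a set $A_b$ that contains each reward independently with probability $\min\{1,\Lambda/b\}$.
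>
> **Learner $w$:**
> 1. Broadcast $R_1(w),\dots,R_{r-1}(w)$.
> 2. For every $b$, sort $A_b$ by distance from $w$. Report its $t$-th member, together with its distance, independently with probability $\min\{1,4\kappa\Lambda^2/t\}$.
> 3. Repeat line 2 with fresh coins, producing a second batch of reports.

By a Chernoff bound, with high probability all messages have $O(\kappa\log^5n)\le B$ bits. Longer messages are truncated. Let $H$ be the graph of reported pairs, and let $d_H\ge\bar d$ be its shortest-path distance.

**Theorem 2 (HS Performance).** *With probability at least $1-1/n$, every ordered pair $(u,v)$ of distinct rewards can be assigned one of the following types:*

* *type 0, where $d_H(u,v)\le\beta\bar d(u,v)$;*
* *type $j\in\{1,\dots,r-1\}$, where $2\bar d(u,v)<R_j(u)\le\beta\bar d(u,v)$.*

The idea is that a reward with many close neighbors can use their messages as well as its own.

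*Proof.* We use polynomially many events, each failing with probability $e^{-\Omega(\Lambda)}$. A union bound covers all of them when $c_0$ is large.

**Step 1: samples.** Call a reward a *$q$-sample* if it lies in $A_b$, where $b$ is the largest power of two not exceeding $q$. Every reward is a 1-sample. With high probability, a fixed nonempty set $Q$ contains a $|Q|$-sample. Also, for $\theta\ge1$, every ball with at most $\theta q$ points contains at most $4\Lambda\theta$ of the $q$-samples. This has two consequences.

(a) If a $q$-sample lies in a ball around $w$ with at most $\theta q$ points, then each batch of $w$ reports it with probability at least $\min\{1,\kappa\Lambda/\theta\}$.

(b) If $Q$ is a subset of a ball around $w$ and contains at least half of that ball, then $w$ reports a $|Q|$-sample from $Q$.

We apply (b) only to balls, and to their subsets defined by a threshold on ball sizes. There are polynomially many such sets, and they do not depend on the coins.

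Fix $u,v$. Put $\rho=2\bar d(u,v)$ and choose $j$ with $R_j(u)\le\rho<R_{j+1}(u)$. If $R_{j+1}(u)\le\beta\bar d(u,v)$, the pair has type $j+1$. Otherwise,

$$|\mathrm{Ball}(u,125\alpha\rho)|\le\sigma_{j+1}=\sigma_j^\alpha, \tag{1}$$

and we show that the pair has type 0.

**Step 2: a team for $u$.** Using only the first batch, we find an integer $0\le i\le4\alpha$ and a set $T$ of rewards such that

$$d_H(u,w)\le(2i+2)\rho\ \text{ for all }w\in T,\qquad \kappa|T|\ge\theta:=\sigma_j^{(5/4)^i/4}. \tag{2}$$

If $j=0$, take $i=0$ and $T=\{u\}$. Otherwise, call $|\mathrm{Ball}(z,\rho)|$ the *degree* of $z$. Start at $z=u$, whose degree exceeds $\sigma_j$. At a reward $z$ of degree $f$, there are three cases.

1. At least half of $\mathrm{Ball}(z,\rho)$ has degree at most $\sqrt f$. By (a), each of these rewards reports $z$ with probability at least $\min\{1,\kappa\Lambda/\sqrt f\}$. Let $T$ consist of those that do, and stop.

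If case 1 fails, (b) shows that $z$ reports a $q$-sample $c\in\mathrm{Ball}(z,\rho)$ with $q\ge f/2$ and degree above $\sqrt f$.

2. At least half of $\mathrm{Ball}(c,\rho)$ has degree at most $f^{5/4}$. By (a), each of these at least $\sqrt f/2$ rewards reports $c$ with probability at least $\min\{1,\kappa\Lambda/(2f^{1/4})\}$. Let $T$ consist of those that do, and stop.
3. Otherwise, by (b), $c$ reports some $z'\in\mathrm{Ball}(c,\rho)$ of degree above $f^{5/4}$. Move to $z'$, noting that $d_H(z,z')\le2\rho$.

In cases 1 and 2, a Chernoff bound gives $|T|\ge f^{1/4}/2$. After $i$ moves, the degree exceeds $\sigma_j^{(5/4)^i}\ge\sigma_j^{1+i/4}$. Making $\lceil4\alpha\rceil$ moves would therefore contradict (1). This proves (2).

**Step 3: a common landmark.** Every member of $T$ is within distance $\delta=(2i+3)\rho$ of $v$. Let $t^*=\lfloor4\alpha(4/5)^i\rfloor+1$, so that $\theta^{t^*}>\sigma_{j+1}$. Since $(2i+3)(4/5)^i\le5$ and $2i+3\le11\alpha$, we have $2t^*\delta\le62\alpha\rho$. By (1), there is $0\le t<t^*$ with

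$$|\mathrm{Ball}(v,(2t+2)\delta)|\le\theta\,|\mathrm{Ball}(v,2t\delta)|.$$

Put $Q=\mathrm{Ball}(v,2t\delta)$. By (b), the first batch of $v$ reports a $|Q|$-sample $c\in Q$. For every $w\in T$,

$$c\in\mathrm{Ball}(w,(2t+1)\delta)\subseteq\mathrm{Ball}(v,(2t+2)\delta).$$

By (a) and (2), the second batch of $w$ reports $c$ with probability at least $\min\{1,\Lambda/|T|\}$. These coins are independent of $T$ and $c$. Hence some $w\in T$ reports $c$, except with probability $e^{-\Lambda}$. The route from $u$ through $w$ and $c$ to $v$ gives

$$d_H(u,v)\le(4t+2)\delta\le124\alpha\rho\le\beta\bar d(u,v).\qquad\square$$

### 3.2 Impossibility Results

Before using the remaining rounds, we state what they cannot achieve. The full proofs are in the supplementary material, Sections 6–8.

#### 3.2.1 Flat instances

**Theorem 3 (Impossibility for Flat Instances).** *For $r\ge1$ and $\log^{12}n\le B\le n$, we have $\mathcal R_{\rm flat}(n,r,B)=O(r^2/\alpha)$.*

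*Proof sketch.* Place small instances at the vertices of a random hypergraph of large girth. Only the instances on one potential hyperedge are valuable, and a good tour exists only if that hyperedge is present. There are too many hyperedges to describe them all, so the learners must first find out which one matters. If $r-1$ rounds cannot recognize a valuable small instance, then $r$ rounds cannot recognize a valuable large one.

#### 3.2.2 General instances

**Theorem 4 (Impossibility for General Instances).** *For every fixed $r\ge1$ there is $c_r>0$ such that $\mathcal R(n,r,B)=O_r(1/(\alpha\log n))$ whenever $\log^{12}n\le B\le n^{c_r}$.*

*Proof sketch.* A tour that moves directly away from $s_0$ can gain equally from $\Theta(\log n)$ time windows, provided that the number of rewards doubles in each window. The moves that waste no time form a partial order. We construct orders in which $r$ rounds cannot distinguish height $\Theta(\log n)$ from height at most $2r+1$. We then replace each element of the order by many instances from Theorem 3, and show that the two losses multiply.

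### 3.3 HS with Contraction (HS-C)

Round $j+1$ deals with the pairs of type $j$. It does not estimate their distances. Instead, it connects them through a graph that contains enough rewards to pay for its own length. Later rounds treat this graph as free.

Let $d_{\min}=\min_vd(s_0,v)$. A *guess* consists of an integer $0\le a\le\lceil\log n\rceil$ and a power of two $k\le n$.

> **Algorithm 2: HS with Contraction**
>
> Run Algorithm 1. Then process all guesses $(a,k)$ in parallel.
>
> Set $U=\{v:d(s_0,v)\le d_{\min}+a+1\}$ and $\lambda=48r\beta/k$. Let $\Gamma_0$ be the empty graph on $U$. Given $\Gamma_j$, let $D_j$ be the shortest-path distance on $U$ when a pair $u,v$ costs $d_H(u,v)$ and the edges of $\Gamma_j$ cost zero.
>
> For $j=1,\dots,r-1$:
> 1. For each $u\in U$, run the $k$-MST algorithm in $D_{j-1}$ to find a tree $T_u$ rooted at $u$ with at least $R_j(u)/\lambda$ rewards. Call $u$ *$j$-heavy* if it returns a tree of cost at most $R_j(u)$.
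> 2. In round $j+1$, compute a spanning forest $F_j$ of the graph that joins $j$-heavy rewards $u,v$ when $\bar d(u,v)\le\min\{R_j(u),R_j(v)\}$. Assign this minimum as the length of the edge.
> 3. Scan the $j$-heavy rewards by decreasing $R_j$. Keep $T_u$ if it is disjoint from all trees kept so far, and set $p(u)=u$. Otherwise, let $T_{p(u)}$ be a kept tree that meets $T_u$.
> 4. Each edge $uv$ of $F_j$ gives a *link* from $T_{p(u)}$ to $T_{p(v)}$, consisting of a path in $T_u$, the edge $uv$, and a path in $T_v$. Choose a spanning forest of the graph of kept trees and links.
> 5. Form $\Gamma_j$ by adding the kept trees and the chosen links to $\Gamma_{j-1}$. Write out each $D_{j-1}$-edge as a path that realizes it.
>
> Finally, run the planning algorithm on the graph consisting of the edges from $s_0$ and all edges of length at most 1 in $H$ and in the forests. Follow the resulting order.

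Only line 2 requires communication, since the other lines use public information. Both endpoints of a pair know whether it is an edge in line 2. There are $O(\log^2n)$ guesses, so these messages have $O(\log^6n)\le B$ bits.

**Theorem 5 (HS-C Performance).** *HS-C is a polynomial-time $(r,B)$-policy, and*

$$\frac{\mathbb E[\text{HS-C}]}{\mathrm{OPT}}\ge\begin{cases}\Omega\big(1/(r^2\alpha)\big),&\text{if the instance is flat},\\[2pt] \Omega\big(1/(r^2\alpha\log n)\big),&\text{otherwise.}\end{cases}$$

*Proof.* With probability $1-o(1)$, Theorem 2 applies and all forests are correct. Assume that this happens.

**Step 1: one time window.** Let $k_a$ be the number of rewards that OPT collects during $[d_{\min}+a,d_{\min}+a+1)$. Since $\mathrm{OPT}\ge2^{-d_{\min}}$, the windows with $a>\lceil\log n\rceil$ contribute at most $\mathrm{OPT}/2$. So for some guess $(a,k)$, the set $U$ contains a sequence $P$ of $k$ distinct rewards with $\bar d$-length at most 2, and

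$$k\,2^{-d_{\min}-a}=\Omega(\mathrm{OPT}/\log n). \tag{3}$$

On a flat instance, the guess $a=0$ already puts every reward in $U$. Also, $\mathrm{OPT}\le2^{1-d_{\min}}\max_bk_b$. Taking $P$ from the fullest window then gives (3) without the factor $\log n$. Fix this guess.

**Step 2: the contracted graphs.**

**Lemma 1.**

*(a) A component of $\Gamma_j$ with $m$ rewards has total edge length at most $5j\lambda m$.*

*(b) If $(u,v)$ has type $j\ge1$ and both rewards are $j$-heavy, then $D_j(u,v)\le3\beta\bar d(u,v)$.*

*Proof.* Consider an edge $uv$ of $F_j$, and put $\mu=\min\{R_j(u),R_j(v)\}$. The larger radius is at most $2\mu$, so the link costs at most $4\mu$. By the scanning order, both $R_j(p(u))$ and $R_j(p(v))$ are at least $\mu$.

Root the forest of links and charge each link to its child. Including its own cost, a kept tree $T_w$ is charged at most $5R_j(w)\le5\lambda|T_w|$. Kept trees are disjoint, and each charged edge lies in the same component of $\Gamma_j$ as its tree. Part (a) follows by induction.

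For (b), type $j$ implies $\bar d(u,v)<R_j(u)/2<R_j(v)<3R_j(u)/2$. So $u$ and $v$ are connected in $F_j$, and $T_{p(u)}$ and $T_{p(v)}$ are connected in $\Gamma_j$. Hence $D_j(u,v)\le R_j(u)+R_j(v)\le3\beta\bar d(u,v)$. $\square$

**Lemma 2.** *For some $j\le r-1$, there is a sequence of at least $k/(4r)$ distinct rewards of $U$ with $D_j$-length at most $6\beta$.*

*Proof.* Let $P_j$ be the subsequence of $P$ consisting of the rewards that are heavy at all stages $1,\dots,j$. Its $\bar d$-length is at most 2. The distances $D_j$ are nonincreasing in $j$, so Lemma 1 gives

$$D_j(y,z)\le3\beta\bar d(y,z)\quad\text{for all pairs in }P_j\text{ of type at most }j. \tag{4}$$

We bound $|P_{j-1}\setminus P_j|$ by scanning $P_{j-1}$. At the first uncovered reward $u$ that is not $j$-heavy, take the longest interval that starts at $u$ and has $\bar d$-length at most $R_j(u)/(6\beta)$. Resume the scan after this interval.

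A consecutive pair $(y,z)$ in the interval cannot have type $j$ or more, because that would give

$$\beta\bar d(y,z)\ge R_j(y)\ge R_j(u)-\bar d(u,y)>R_j(u)/6.$$

By (4), the interval has $D_{j-1}$-length at most $\min\{R_j(u)/2,\,6\beta\}$. It has fewer than $R_j(u)/\lambda$ rewards, since otherwise the 2-approximation would have made $u$ heavy.

If an interval does not reach the end of $P_{j-1}$, then together with its next edge it has length above $R_j(u)/(6\beta)$. These extended intervals share no edges. So their radii sum to at most $12\beta$, and the intervals contain at most $12\beta/\lambda=k/(4r)$ rewards in total.

If an interval reaches the end and has at least $k/(4r)$ rewards, it proves the lemma. Otherwise, stage $j$ removes at most $k/(2r)$ rewards. If this holds at every stage, then $|P_{r-1}|\ge k/2$. All pairs have type at most $r-1$, so (4) shows that $P_{r-1}$ is the required sequence. $\square$

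**Step 3: the tour.** Write out the sequence from Lemma 2 as a path, and add every component of $\Gamma_j$ that it touches. We obtain a connected graph on $m\ge k/(4r)$ rewards of $U$, with length at most

$$6\beta+5r\lambda m\le6r\lambda m.$$

Walk twice around a spanning tree, and group the rewards by the integer part of their first visit time. There are at most $1+12r\lambda m\le13r\lambda m$ groups. One group therefore has at least $1/(13r\lambda)=\Omega(k/(r^2\alpha))$ rewards on a walk of length at most 1.

This walk belongs to the final planning graph. Going directly from $s_0$ to its first reward and following it earns $\Omega(k2^{-d_{\min}-a}/(r^2\alpha))$. The planner finds a constant fraction of this value. Its edge lengths are upper bounds on the true distances, so the true value of its tour is at least as large. Equation (3) completes the proof. $\square$

## 4. Related work

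**Combining options.** The closest work is Zahavy et al. (2018; 2020), which supplies the problem and the class of local policies. Selecting one time window in Theorem 5 follows their analysis. Theorem 4 shows that the logarithm lost in that step is unavoidable with a constant number of rounds. Centralized algorithms for RD-TSP were given by Blum et al. (2007), whose notion of *excess* we use in Section 8, and by Farbstein and Levin (2018). Rohwedder and Zenklusen (2026) study centralized planning with submodular rewards and stochastic dynamics.

**Distance sketches.** Our protocols run in the broadcast congested clique (Drucker et al., 2014), with a row of a metric as each input. Reporting nearby members of random sets goes back to Cohen (1997) and Thorup and Zwick (2005); see also Das Sarma et al. (2011). The case $r=1$ of Theorem 2 is essentially the Thorup–Zwick guarantee. The teams in its proof, and the contraction step, give the exponent $1/r$. Paying for connections with the rewards in dense clusters is a familiar idea from $k$-MST algorithms (Awerbuch et al., 1998). Filtser et al. (2021) study spanners when vertices know only their incident edges, and Chen et al. (2022) study sublinear estimation of metric MST and TSP costs.

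**Communication lower bounds.** Encoding independent bits in a graph of large girth is standard for distance oracles (Thorup and Zwick, 2005). Eliminating a round by using many sub-instances and shared decoys comes from Alon et al. (2015) and Assadi et al. (2022). Sending the index of an accepted shared sample is the rejection-sampling technique of Harsha et al. (2010). We adapt these ideas to inputs that must satisfy the triangle inequality, and to an agent that keeps learning as it moves.

## 5. Conclusions

Options can be combined within a polylogarithmic factor of the optimum after each learner publishes a polylogarithmic summary of its value function. For any fixed number of rounds, Theorem 1 gives the exact order of the remaining loss. The results assume symmetric distances and shared randomness. We have not determined the exact dependence on $r$ when $r$ grows with $n$. In particular, it remains open here whether polylogarithmically many rounds of short messages achieve a constant fraction of OPT.

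---

# Supplementary material

## 6. Hiding a dense path

Two input distributions are *$(t,B,\varepsilon)$-indistinguishable* if, for every $t$-round protocol with $B$-bit messages, their transcripts have total variation distance at most $\varepsilon$. A transcript includes the shared randomness. By averaging, it suffices to check deterministic protocols.

We often change one part of a larger instance, where the inputs of the players outside that part do not depend on it. Indistinguishability of the part then carries over to the whole transcript. Indeed, the rest of the instance can be treated as shared randomness, and its players can be simulated.

**Lemma 3.** *Let $G_1,\dots,G_m$ be independent fair bits, and let $W$ be a random variable with at most $2^\ell$ values. Then*

$$\frac1m\sum_e\mathrm{TV}\big(W\mid G_e=0,\ W\mid G_e=1\big)\le\sqrt{2\ell/m}.$$

*Proof.* By Pinsker's inequality, term $e$ is at most $\sqrt{2I(G_e;W)}$. Independence gives $\sum_eI(G_e;W)\le H(W)\le\ell$. Apply Cauchy–Schwarz. $\square$

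**Lemma 4.** *For integers $g,D\ge2$, there is a $g$-partite, $g$-uniform hypergraph with $S\le(gD)^{5g}$ vertices and $DS$ edges, such that after deleting any edge, its vertices are at pairwise distance at least $g$.*

*Proof.* Take parts of size $N=4g(2g^2D)^g$, so that $S=gN$. Add edges greedily, keeping all degrees at most $2gD$.

While there are fewer than $DS$ edges, at least half of each part has degree below $2gD$. At most $(2g^2D)^g$ vertices are within distance $g-1$ of a given vertex. We can therefore select one vertex of degree below $2gD$ from each part, at pairwise distance at least $g$, and add them as an edge. This never creates a cycle of at most $g$ edges, which gives the required property. $\square$

**Gadgets.** Fix $g\ge2$ and $r$. We define YES and NO distributions over metrics $d'$ at each level $j=0,\dots,r$. Both use the same set of $n_j$ points, with a fixed coordinate $\tau_j$ on it.

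At level 0, the points are $0,\dots,g-1$, and $\tau_0(a)=a$. All distances are 1 in a YES gadget and $g$ in a NO gadget. Every point of a YES gadget is called *planted*.

At level $j\ge1$, take the hypergraph of Lemma 4 with

$$D=\lceil2(r+1)Bn_{j-1}/\eta^2\rceil,\qquad\eta=g^{-2}(3g)^{-r}.$$

Choose a uniform edge $e^*$. Put an independent gadget of level $j-1$ at every vertex, using YES gadgets on $e^*$ and NO gadgets elsewhere. Form a subhypergraph $G$ by keeping each edge other than $e^*$ independently with probability $1/2$. Keep $e^*$ in the YES distribution, and delete it in the NO distribution.

Points at different vertices $x,y$ are at distance $g^j\min\{g,\mathrm{dist}_G(x,y)\}$. A point at a vertex in part $a\in\{0,\dots,g-1\}$ has coordinate

$$\tau_j=\tau_{j-1}+a(j+1)g^j.$$

The planted points of a YES gadget are those of its $g$ subgadgets on $e^*$. A NO gadget has no planted points.

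By induction, $d'$ is a metric of diameter at most $g^{j+1}$, and $0\le\tau_j\le(j+1)g^{j+1}$. A YES gadget has $g^{j+1}$ planted points. When they are ordered by $\tau_j$, consecutive points $p,q$ satisfy

$$d'(p,q)\le\tau_j(q)-\tau_j(p). \tag{5}$$

Lemma 4 gives $\log n_j\le(5g+1)\log n_{j-1}+O(gr\log(gB))$, and hence

$$\log n_r\le(6g)^r\cdot O(r\log(gB)). \tag{6}$$

**Lemma 5.** *Place any number of level-$r$ gadgets at mutual distance $g^{r+1}$. A walk of length $T$ visits at most $2g^r+(r+1)T/g$ points that are not planted.*

*Proof.* Call each point of a level-0 NO gadget a 0-block. For $i\ge1$, call the planted set of each YES child of a level-$i$ NO gadget an $i$-block. The blocks partition the points that are not planted at level $r$, and an $i$-block has $g^i$ points.

Distinct $i$-blocks are at distance at least $g^{i+1}$. Within one level-$i$ gadget, this follows from Lemma 4 and the absence of $e^*$, or from the definition when $i=0$. Blocks in different level-$i$ gadgets are separated at a higher level. So the walk meets at most $1+T/g^{i+1}$ of the $i$-blocks. Multiply by $g^i$ and sum over $0\le i\le r$. $\square$

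**Lemma 6.** *The YES and NO gadgets of level $r$ are $(r,B,g^{-2})$-indistinguishable.*

*Proof.* Let $\varepsilon_j$ be the largest total variation distance attainable with $j$ rounds at level $j$. Then $\varepsilon_0=0$. We show that $\varepsilon_j\le2g\varepsilon_{j-1}+\eta$, which gives $\varepsilon_r\le(3g)^r\eta=g^{-2}$.

Fix a deterministic $j$-round protocol, and allow every player to know $G$. Let $\Pi$ be its first $j-1$ rounds. Fix $G$ and the YES/NO status of each vertex. The event that a given $\Pi$ occurs is an intersection of separate conditions on the subgadgets. So, given $G$ and $\Pi$, the last-round messages from different vertices are independent. Their law at vertex $x$ is $q_x^{\rm Y}(\cdot\mid G,\Pi)$ or $q_x^{\rm N}(\cdot\mid G,\Pi)$, according to the status of $x$ alone. Define these laws arbitrarily when the condition has probability zero.

Consider a reference experiment in which $G$ is uniform and all subgadgets are NO. Generate $\Pi$, and then draw messages from *both* laws at every vertex. Let $W$ contain $\Pi$ and all these messages. It has at most $(j+1)Bn_j$ bits. For an edge $e$, let $f_e(W)$ be the transcript that uses the YES messages on $e$ and the NO messages elsewhere.

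For fixed $G$ and $e$, changing the $g$ subgadgets on $e$ to YES changes the law of $\Pi$ by at most $g\varepsilon_{j-1}$. The last round has the same conditional law in both experiments. Thus $f_e(W)$ is within $g\varepsilon_{j-1}$ of the real transcript with $e^*=e$.

The two real distributions condition on $e^*\in G$ and $e^*\notin G$, respectively. There are $Dn_j/n_{j-1}$ edges, so Lemma 3 gives

$$\varepsilon_j\le2g\varepsilon_{j-1}+\sqrt{2(j+1)Bn_{j-1}/D}\le2g\varepsilon_{j-1}+\eta.\qquad\square$$

**Stations.** A *station* consists of $g$ level-$r$ gadgets at mutual distance $g^{r+1}$. A uniformly chosen one is YES and the others are NO. Given this choice, their contents are independent.

Our instances will contain independent stations. The row of each reward will depend only on its own gadget and on data independent of all stations. Fix those data and all coins of an $(r,B)$-policy.

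Call a station *exposed* if, given the transcript, one of its gadgets is YES with probability above $2/g$. A *probe* is the agent's first entry into a gadget. We allow a probe to reveal the whole gadget and its status.

**Lemma 7.**

*(a) A station is exposed with probability at most $1/g$. Among any fixed $m$ stations, more than $2m/g$ are exposed with probability at most $r\exp(-2m/(rg)^2)$.*

*(b) Give each probe a nonnegative weight, determined before its outcome, such that weights are nonincreasing within each station. The expected weight of probes that find the YES gadget of an unexposed station is at most $8/g$ times the expected weight of all probes.*

*Proof.* First consider a protocol on one station. Whichever gadget is YES, Lemma 6 puts the transcript within $g^{-2}$ of the transcript for $g$ NO gadgets. So the best guess of the YES index succeeds with probability at most $1/g+g^{-2}$. This probability is the expectation of the largest posterior, which is always at least $1/g$. By Markov's inequality, the station is exposed with probability at most $1/g$.

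Now consider many stations. Given the first $t$ rounds, they remain independent. Station $s$ has its prior law conditioned on the set $C_s^t$ of contents consistent with its messages. Let $\Phi_t(C)$ be the largest probability of ending exposed, over all protocols that run for $r-t$ more rounds on one station conditioned on $C$. Initially $\Phi_0\le1/g$, and $\Phi_r$ is the indicator of exposure.

Given the first $t$ rounds, the variables $\Phi_{t+1}(C_s^{t+1})$ are independent, lie in $[0,1]$, and have means at most $\Phi_t(C_s^t)$. This gives the first claim of (a). By Hoeffding's inequality, their average over $m$ stations rises by more than $1/(rg)$ with probability at most $\exp(-2m/(rg)^2)$. A union bound over the rounds gives the second claim.

For (b), note that consistency with the transcript is a separate condition on each gadget. Seeing the contents of a NO gadget therefore removes its index from the posterior and leaves the relative probabilities of the other indices unchanged. After $q\le g/4$ failed probes in an unexposed station, the next one succeeds with probability at most

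$$\frac{2/g}{1-2q/g}\le\frac4g.$$

A success after more than $g/4$ failures has weight at most $4/g$ times the total weight of those failures. Adding the two cases proves (b). $\square$

## 7. Hiding a long chain

A *layered order* is a strict partial order $\prec$ on labeled elements. Each label has a fixed layer in $\{1,\dots,h\}$, and $u\prec v$ requires $u$ to be in a lower layer than $v$. Each element is a player. Its input is the row of bits that specifies which labels are comparable to it. We extend protocols arbitrarily to all rows of bits.

**Lemma 8.** *For every $r\ge1$ there is $C_r$ such that the following holds for all sufficiently large $B$ and all $h\le B$. There are two $(r,B,1/B)$-indistinguishable distributions, LONG and SHORT, over layered orders on a common set of at most $B^{C_r}$ labels. A LONG order has a chain of $h$ elements. A SHORT order has no chain of more than $2r+1$ elements.*

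*Proof.* We describe orders on *names*. We then assign labels to the names by a uniformly random layer-preserving bijection $\varphi$.

**Step 1: one round.** Let $D=8B^3h^4$. Take a name $v_i$ in each layer $i$. For each $i<j$, add a set $X_{ij}$ of $D-1$ names in layer $i$ and a set $Y_{ij}$ of $D-1$ names in layer $j$.

The relations from $X_{ij}\cup\{v_i\}$ to $Y_{ij}\cup\{v_j\}$ are independent fair bits, except that $v_i\prec v_j$ holds in LONG and fails in SHORT. Add the fixed relations

$$X_{ij}\prec v_k\quad(k>j),\qquad v_k\prec Y_{ij}\quad(k<i),\qquad X_{ij}\prec Y_{kl}\quad(j\le k).$$

Only the names $v_k$ can have both a predecessor and a successor. The predecessors of $v_k$ are earlier $v$'s or belong to sets $X_{ij}$ with $j\le k$. Its successors are later $v$'s or belong to sets $Y_{ij}$ with $i\ge k$. The fixed relations therefore make $\prec$ transitive. SHORT chains have at most three elements.

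Change the bits $v_i\prec v_j$ one at a time. For a given pair $i<j$, fix all bits outside its $D\times D$ block, and fix $\varphi$ outside the $2D$ names of the block. Index the block by labels, and call the resulting matrix $G$. The labels $(a,b)$ of $(v_i,v_j)$ form a uniform position in $G$.

For each of the $2D$ labels, record two messages: the one it sends if it belongs to $X_{ij}\cup Y_{ij}$, and the one it sends if it is the special name in its layer. The record $W$ has $4DB$ bits, and it depends on $G$ but not on $(a,b)$. The messages of all other players depend on $(a,b)$ but not on $G$. So the transcript is a function of $(W,a,b)$.

By Lemma 3, changing $G_{ab}$ changes the law of the transcript by at most $\sqrt{8B/D}$. The total change is at most $h^2\sqrt{8B/D}=1/B$.

**Step 2: the inductive construction.** Put $\varepsilon=1/(10B)$. Start with an *inner* pair on $N\le(10B)^{C_t}$ elements that is $(t,10B,\varepsilon)$-indistinguishable, where $t\ge1$. Set

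$$D=200B^3N^4,\qquad Q=100B^3N^2D.$$

Take $Q$ independent, mutually incomparable copies of an inner order, with names $(c,u)$. In the new SHORT distribution, all copies are SHORT. In the new LONG distribution, a uniformly chosen copy is LONG and the rest are SHORT.

For every ordered pair $(u,v)$ of inner elements in different layers, add $D-1$ *decoys* $(u,v,a)$ in the layer of $v$. For each copy $c$, an independent fair *noise bit* decides whether this decoy is comparable to $(c,u)$. The other relations are fixed as follows.

* If $v$ is in a lower layer than $u$, the decoy is a *source*. It precedes all copy elements in layers above that of $u$.
* If $v$ is in a higher layer than $u$, the decoy is a *sink*. It follows all copy elements in layers below that of $u$.
* Every source precedes every sink in a higher layer.

Only copy elements can be in the middle of a chain, and these three rules give transitivity. A chain contains elements of one copy and at most two decoys, so the height grows by at most two. The size is polynomial in $B$ and $N$.

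**Step 3: the first round carries little information.** Fix a deterministic $(t+1)$-round protocol. Let $c$ be the chosen copy, which we also draw uniformly in the SHORT case. Let $J$ be its inner order, with rows $J_u$. Let $Z_u$ be the noise bits of $(c,u)$, and let $M_u$ be its first message. Write $Z=(Z_u)_u$ and $M=(M_u)_u$. Let $O$ be the first messages of all other players.

*The messages $M$.* Given $(\varphi,c,J)$, the messages $M_u$ are independent. Compare the law of $M_u$ with its law when $J_u$ is the zero row, changing one bit of $J_u$ at a time.

For the bit at $v$, fix $\varphi$ outside the $D$ names $(c,v)$ and $(u,v,a)$. On their labels, the player sees independent fair bits, except at one uniformly random position, where it sees the bit being changed. By Lemma 3, the average effect of the change is at most $\sqrt{2B/D}$. So drawing all the $M_u$ from their zero-row laws changes the joint law of $(\varphi,c,J,M)$ by at most

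$$N^2\sqrt{2B/D}=\varepsilon. \tag{7}$$

*The messages $O$.* Given $(\varphi,c,Z)$, the variable $O$ is independent of $J$. Call its conditional law $K$. This law is the same in LONG and SHORT. Let $\bar K$ be the law of $O$ given $(\varphi,c,M)$ in SHORT, and put $\Delta=\mathrm{TV}(K,\bar K)$.

In SHORT, fix $\varphi$. The copies, together with their noise bits, are independent. They remain independent given the first messages of all copies. The decoys send at most $BN^2D$ bits, so the chain rule gives

$$I\big((J,Z);O\mid\varphi,c,M\big)\le BN^2D/Q=\varepsilon^2.$$

By Pinsker's inequality, $\mathbb E_{\rm SHORT}\Delta\le\varepsilon$.

The quantity $\Delta\in[0,1]$ is a function of $(\varphi,c,Z,M)$. This tuple is the transcript of a one-round protocol on $J$, with shared randomness $(\varphi,c,Z)$. Since $t\ge1$, the inner pair is indistinguishable to this protocol. Hence

$$\mathbb E_{\rm SHORT}\Delta\le\varepsilon,\qquad\mathbb E_{\rm LONG}\Delta\le2\varepsilon. \tag{8}$$

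**Step 4: removing the first round.** The inner players simulate the protocol as follows.

1. With shared randomness, they draw $\varphi$ and $c$, draw $M$ from the zero-row laws, and draw $O$ from $\bar K$.
2. Player $u$ reads a shared list of $2^{2B}$ independent uniform candidates for $Z_u$. It takes the first one that, together with its real row $J_u$, produces $M_u$. If there is none, it takes an arbitrary candidate.
3. Player $u$ broadcasts the index of its candidate, together with its second-round message.
4. Now $Z$ is public. The players draw all outside inputs from their conditional law given $(\varphi,c,Z,O)$, arbitrarily if this condition is impossible. They simulate the outside players and run the remaining rounds.

This takes $t$ rounds with messages of at most $3B$ bits.

To compare the simulation with a real execution, make three changes to the latter. First replace $K$ by $\bar K$, at the cost given in (8). Next, generate each $Z_u$ given $M_u$ by line 2. An accepted candidate has exactly the right conditional law. If the possible messages have probabilities $p_m$, the search fails with probability

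$$\sum_mp_m(1-p_m)^{2^{2B}}\le2^B\cdot2^{-2B}.$$

So this change costs at most $N2^{-B}\le\varepsilon$, for large $B$. Finally, replace the law of $M$, at the cost given in (7).

The simulation is therefore within $3\varepsilon$ of the real transcript in SHORT, and within $4\varepsilon$ in LONG. Its two laws are within $\varepsilon$ of each other by induction. The real transcripts are thus within $8\varepsilon<1/B$. $\square$

## 8. Proofs of the impossibility results

### 8.1 Flat instances

*Proof of Theorem 3.* Let $g=\lfloor c\alpha\rfloor$ for a small absolute constant $c$. If $g<2$, the theorem is trivial. Otherwise, (6) and $g\le B$ show that a station has at most $n$ points.

Take one station, divide its distances by $(r+1)g^{r+1}$, and place $s_0$ at distance 1 from every reward. Pad to $n$ rewards with points at distance 1 from $s_0$ and 2 from all other rewards. These points contribute $O(1)$ to any tour. By (5), $\mathrm{OPT}\ge g^{r+1}/4$.

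During one unit of time, the agent makes at most $r+2$ probes. By Lemma 5, it collects $O(r^2g^r)$ points that are not planted. Give a probe at time $t$ weight $2^{-t}$, so that all probes together have weight $O(r)$. By Lemma 7,

$$\mathbb E[\mathrm{ALG}]\le O(r^2g^r)+g^{r+1}\left(\frac1g+\frac8g\,O(r)\right)=O(r^2g^r).$$

Some instance in the support therefore has ratio $O(r^2/g)$. $\square$

### 8.2 General instances

*Proof of Theorem 4.* Constants in this proof may depend on $r$.

**Step 1: the instance.** For a small constant $c>0$, set

$$h=\lfloor c\log n\rfloor,\qquad g=\max\{2,\lfloor c\alpha\rfloor\},\qquad B'=B\,2^{2h}g\,n_r.$$

Take $hg$ independent, mutually incomparable orders from Lemma 8, with message length $B'$. Call them *regions*. A uniformly chosen region is LONG and the others are SHORT.

Replace every element in layer $i$ by a *site* containing $m_i=2^{h+i}$ independent stations. Within a site, let $d'$ be the gadget metric, with distance $g^{r+1}$ between different gadgets. Put $\xi_i=1/(2m_i(r+2)g^{r+1})$. A point $p$ in station $b\in\{0,\dots,m_i-1\}$ receives the coordinate

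$$\tau(p)=i+\xi_i\big(b(r+2)g^{r+1}+\tau_r(p)\big)\in[i,i+\tfrac12].$$

This coordinate depends only on the label of $p$. Define $d(s_0,p)=\tau(p)$ and

$$d(p,q)=\begin{cases}\max\{|\tau(p)-\tau(q)|,\ \xi_id'(p,q)\},&\text{in the same site of layer }i,\\ |\tau(p)-\tau(q)|,&\text{in distinct comparable sites},\\ |\tau(p)-\tau(q)|+1,&\text{in incomparable sites}.\end{cases}$$

We check the triangle inequality. Within a site, $d$ is a metric of diameter at most $1/2$, while distances between sites are at least $1/2$. Every distance is at least the difference of the coordinates. Triangles through $s_0$ are valid because $\tau\ge1$.

The only remaining nontrivial case is a route between two incomparable sites through a third site comparable to both. By transitivity, the third site is in a layer above both or below both. The route then exceeds the difference of the coordinates by at least 1, as required.

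A site has at most $B'/B$ rewards, so there are at most $(B')^{C_r+2}$ rewards in total. By (6), this is at most $n$ when $c$ and $c_r$ are small enough. Pad to $n$ with rewards at a fixed, sufficiently large distance from everything else. They carry no information and contribute a negligible value.

Follow the long chain. In each site, take the stations in order and visit the planted points of their YES gadgets. By (5), this tour reaches each such point $p$ exactly at time $\tau(p)$. Hence

$$\mathrm{OPT}\ge V_0:=h\,2^hg^{r+1}/2. \tag{9}$$

**Step 2: the value when all regions are SHORT.** If the agent reaches $p$ at time $t$, its *excess* is $e=t-\tau(p)$. Excess never decreases. It increases by at least 1 between visits to incomparable sites. A reward in layer $i$ collected with excess $e$ is worth at most $2^{-i-e}$.

Call the visits with $\lfloor e\rfloor=a$ *phase $a$*. The sites visited in a phase are pairwise comparable, so there are at most $2r+1$ of them.

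Within a phase, the visits to one site span at most $3/2$ units of time. They therefore form a walk of $d'$-length at most $3m_i(r+2)g^{r+1}$. This walk makes $O_r(m_i)$ probes. By Lemma 5, it collects $O_r(m_ig^r)$ points that are not planted.

Give each probe weight $2^{-i-e}$. Summing over sites and phases shows that the total probe weight is $O_r(2^h)$. The same summation shows that the points that are not planted contribute $O_r(2^hg^r)$. The planted points of a YES gadget contribute at most $g^{r+1}$ times the weight of its probe. By Lemma 7(b), the planted points of unexposed stations therefore contribute $O_r(2^hg^r)$ in expectation.

Since $m_i\ge2^h=n^{\Omega(1)}$, Lemma 7(a) shows that, with probability at least $1-1/n$, every site has at most $2m_i/g$ exposed stations. On this event, their planted points contribute at most

$$\sum_{a\ge0}2^{-a}(2r+1)\frac{2\cdot2^h}{g}\,g^{r+1}=O_r(2^hg^r).$$

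Combining the three contributions with (9) gives

$$\mathbb E_{\text{all SHORT}}\min\{1,\mathrm{ALG}/V_0\}=O_r(1/(hg)). \tag{10}$$

**Step 3: the LONG region is not found in time.** Let $z$ be the chosen region. Let $A_z$ be the value collected before the agent first enters it, and let $e_z$ be the excess on entry. If it never enters, put $e_z=\infty$.

The remainder of the tour could instead be started directly from $s_0$, saving $e_z$ time. Its value is therefore at most $2^{-e_z}\mathrm{OPT}$. Thus, on the real instance,

$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\Psi:=\min\{1,\ A_z/V_0+2^{-e_z}\}.$$

Rows outside region $z$ do not depend on its order. So $\Psi$ is determined by the transcript, the index $z$, the other regions' orders, the station contents, and the policy's coins. Treat all of these except the transcript as shared randomness. An element of the order in region $z$ can simulate all learners in its site with $B'$ bits per round. By Lemma 8, changing that order to SHORT changes $\mathbb E\Psi$ by at most $1/B'\le1/(hg)$.

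When all regions are SHORT, $z$ is independent of the execution. The $\ell$-th region to be entered is reached with excess at least $\ell-1$, so $\mathbb E\,2^{-e_z}\le2/(hg)$. Together with $A_z\le\mathrm{ALG}$ and (10), this gives, on the real distribution,

$$\mathbb E\left[\frac{\mathrm{ALG}}{\mathrm{OPT}}\right]=O_r\left(\frac1{hg}\right)=O_r\left(\frac1{\alpha\log n}\right).$$

Some fixed instance in the support satisfies the same bound. $\square$
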